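# Uniform Inference in High-Dimensional Threshold Regression for Threshold Effects of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies confidence intervals for the slopes of a sparse high-dimensional threshold regression. Existing theory requires the threshold effect to be either zero or large, and we show that the existing desparsified threshold Lasso intervals can have coverage tending to zero in between. We construct a desparsified Lasso whose $t$-ratio is asymptotically standard normal uniformly over the whole $\ell_0$-ball, all thresholds and all linear combinations of the slopes. No identification condition or sparse inverse covariance matrix is needed, and the sparsity condition is $s_0\log p=o(\sqrt n)$. Under additional design conditions, the estimator attains the variance of an oracle that knows the threshold once one coefficient changes by $(1+\varepsilon)\sqrt{2\log p}$ oracle standard errors. This constant is sharp. For Gaussian designs we find the smallest standard error compatible with uniform normality on each side of the boundary, and the estimator attains both.

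JEL classification: C12, C13, C24.

## 1 Introduction

Threshold regression lets an economic relationship change when an observed variable crosses an unknown level. Hansen (2000) develops the theory for a fixed number of regressors. We observe an independent sample from

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$, $p$ may exceed $n$, and $\tau_0$ is an unknown point of a known interval $\mathbb T=[t_0,t_1]$. The target is $\alpha_0=(\beta_0',\delta_0')'$, which has at most $s_0$ nonzero entries.

Lee et al. (2016) and Callot et al. (2017) prove oracle inequalities for the Lasso in this model. Yan (2023, Theorems 4 and 5) desparsifies that estimator at the estimated threshold, following Zhang and Zhang (2014) and van de Geer et al. (2014). He obtains uniform asymptotic normality for combinations of $h$ coefficients. The result assumes a well-identified discontinuous threshold, inverse covariance matrices with $\bar s$-sparse rows, and $s_0^2\sqrt{h\bar s}\log p=o(\sqrt n)$.

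The closest later work is the revised version of Li and Yan (2024). It anchors the threshold estimate with a penalty and covers both $\delta_0=0$ and fixed identified effects, but explicitly leaves out general sequences of effects shrinking to zero. Cho et al. (2024) give simultaneous intervals for coefficient changes after change point detection. They allow dense $\beta_0$ and require a lower bound on the size of the change. In fixed dimension, Elliott and Müller (2014) show that small breaks invalidate plug-in inference and construct a nonstandard test that controls size. Andrews et al. (2021) treat targets that depend on the estimated break.

We make three contributions.

1. **Validity for every effect.** Theorem 2 gives a standard normal limit uniformly over all $s_0$-sparse $\alpha_0$, including zero effects, local effects and kinks. It holds for arbitrary contrasts under $s_0\log p=o(\sqrt n)$, without a sparse inverse covariance matrix. Theorem 4 gives asymptotically exact simultaneous intervals for all $2p$ slopes.
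2. **Oracle precision.** Validity alone could be obtained by always discarding the observations with $Q_i\in\mathbb T$, which are typically most of the sample. Theorem 3 shows that our estimator recovers the known-threshold variance once the effect exceeds a $\sqrt{2\log p}$ boundary.
3. **Sharpness.** Theorem 5 shows that neither the boundary nor the standard error on either side of it can be improved, even by a constant factor. Proposition 1 shows that the estimator had to be changed.

The estimator averages over short windows of $Q$ that are deleted from the sample. The data outside a window nominate a coefficient that appears to change. The data inside then check that it changes within that window. The averaging weights turn out to be asymptotically free of the regression errors, and this preserves normality.

Several ingredients are borrowed. The bias correction on a given subsample follows Javanmard and Montanari (2014) and Athey et al. (2018), with a constraint for dense contrasts adapted from Cai et al. (2021). Smooth transitions between identification categories appear in Andrews and Cheng (2012). Averaging over shifted windows and cutoffs is related to the randomized rounding of Impagliazzo et al. (2022). The scale $\sqrt{2\log p}$ is familiar from sparse detection (Ingster et al., 2010; Xiang and Gao, 2024).

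Section 2 sets up the model and Section 3 gives oracle inequalities. Section 4 constructs the estimator and states the main results. Section 5 contains the lower bounds. The proofs are in the Appendix.

## 2 The Model

### Notation

Write $L=\log p$ and $\rho=\sqrt{L/n}$, and let $\varphi(x)=\operatorname{sign}(x)\min(|x|,n^{1/8})$. Let $X$ be the $n\times p$ design matrix and $\mathcal D$ the $\sigma$-field generated by all $(X_i,Q_i)$. Put $\sigma_i^2=E[U_i^2\mid X_i,Q_i]$ and $\|z\|_\sigma^2=\sum_iz_i^2\sigma_i^2$. For an interval $I$ of length $|I|$, define

$$\mathbf M(I)=E[X_iX_i'\mathbf 1\{Q_i\in I\}],\qquad \mathbf \Omega(I)=E[X_iX_i'U_i^2\mathbf 1\{Q_i\in I\}].$$

The symbol $\circ$ is the entrywise product, $e_j$ is a coordinate vector, and the superscript $(j)$ selects an entry. The standard normal distribution function and quantiles are $\Phi$ and $z_\gamma$. Ratios with zero denominator are set to zero, and "wpa1" means with probability approaching one. The constants $c,C>0$ depend only on the fixed constants in the assumptions and on the tuning constant $A$ below.

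The slopes in the two regimes are $\theta_1=\beta_0+\delta_0$ and $\theta_2=\beta_0$. For $g=(g_\beta',g_\delta')'\in\mathbb R^{2p}$ put $g_1=g_\delta$ and $g_2=g_\beta-g_\delta$, so that

$$g'\alpha_0=g_1'\theta_1+g_2'\theta_2 .$$

### 2.1 Lasso Estimation

Choose integers $K\to\infty$ with $K=L^{o(1)}$, for instance $K=\lceil\log\log p\rceil$. The *large window* is $W_0=(t_0-1/K,\,t_1+1/K)$. The *small windows* are those intervals $(k/K^2,(k+K)/K^2)$, $k\in\mathbb Z$, that meet $\mathbb T$. They all lie in $W_0$. We take $n$ large enough that $W_0\subset(0,1)$, so there are at most $K^2$ small windows.

A window $W=(W^-,W^+)$ has two *sides*,

$$I_1(W)=[0,W^-),\qquad I_2(W)=[W^+,1].$$

Call $W$ *valid* if $\tau_0\in W$. In that case all observations with $Q_i\in I_r(W)$ belong to regime $r$. The large window is always valid, and at most $K$ small windows are valid.

For $r=1,2$ and a constant $A$, define

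$$\hat\theta_r\in\arg\min_{\theta}\ \frac1n\sum_{i:\,Q_i\in I_r(W_0)}(Y_i-X_i'\theta)^2+A\rho\|\theta\|_1.\tag{2.1}$$

## 3 Oracle Inequalities

Fix $0<t_0<t_1<1$, a constant $C_0\ge1$ and a sequence $\epsilon_n\to0$.

**Assumption 1.** *The triples $(X_i,Q_i,U_i)$ are i.i.d., and:*

*(i) $Q_i$ is uniform on $(0,1)$ and $\tau_0\in\mathbb T$.*

*(ii) $E[U_i\mid X_i,Q_i]=0$, $\sigma_i^2\ge 1/C_0$ and $E[U_i^4\mid X_i,Q_i]\le C_0$.*

*(iii) $E(v'X_i)^6\le C_0$ for all unit vectors $v$, and $P(\max_{i,j}|X_i^{(j)}|>n^{1/8})\le\epsilon_n$.*

*(iv) The eigenvalues of $\mathbf M([0,t_0))$ and $\mathbf M([t_1,1])$ are at least $1/C_0$.*

**Assumption 2.** *$\|\alpha_0\|_0\le s_0$, where $s_0\ge1$, $p\to\infty$, $s_0L=o(\sqrt n)$ and $L^7=o(n)$.*

Let $\mathcal P_n$ be the class of all models satisfying these two assumptions. It places no upper or lower bound on the size of the coefficients, and $Q_i$ may depend on $X_i$ or be one of its entries. When the design covariance is unknown and $s_0\le p^{1/2-c}$, the order $\sqrt n/\log p$ for $s_0$ cannot be exceeded by root-$n$ intervals even in a linear model (Cai and Guo, 2017).

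Our tail conditions and those of Yan (2023) are not nested. We need six moments of the regressors rather than twelve, and our envelope condition follows from his Assumption 6(i). On the other hand, we bound moments of all linear combinations, impose the error conditions conditionally, and require $L^7=o(n)$.

Throughout, $A$ is a sufficiently large constant depending only on $C_0$.

**Lemma 1.** *Uniformly over $\mathcal P_n$, wpa1, for $r=1,2$,*

$$\|\hat\theta_r-\theta_r\|_1\le Cs_0\rho,\qquad \|X(\hat\theta_r-\theta_r)\|_2^2\le Cs_0L .$$

## 4 The Desparsified Lasso

### 4.1 Deleting One Window

For a side $I$ and a unit vector $v\in\mathbb R^p$, let $w(I,v)$ minimize $\|w\|_2$ over the vectors $w\in\mathbb R^n$ supported on $\{i:Q_i\in I\}$ that satisfy

$$\|X'w-v\|_\infty\le A\rho,\qquad \sum_iw_i\varphi(X_i'v)\ge\tfrac12,\qquad \|w\|_\infty\le An^{-7/8}.\tag{4.1}$$

Set $w(I,v)=0$ if there is no such vector. Extend the definition by $w(I,tv)=t\,w(I,v)$ for $t\ge0$.

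For a window $W$, let $w_W(g)=w(I_1(W),g_1)+w(I_2(W),g_2)$. Define $\psi_W(g)\in\mathbb R^n$ by

$$\psi_{W,i}(g)=w_{W,i}(g)\,(Y_i-X_i'\hat\theta_r)\quad\text{if }Q_i\in I_r(W),$$

with all other entries zero. The desparsified estimator that omits $W$, and its standard error, are

$$\hat a_W(g)=g_1'\hat\theta_1+g_2'\hat\theta_2+\sum_i\psi_{W,i}(g),\qquad \hat s_W(g)=\|\psi_W(g)\|_2 .\tag{4.2}$$

### 4.2 Constructing the Window Weights

Carry out the following steps for each small window $W$.

**Step 1 (nomination).** Compute

$$T_W=\max_{j\le p}\frac{|\hat a_W(e_{p+j})|}{\hat s_W(e_{p+j})},$$

and let $j_W$ be the smallest maximizer.

**Step 2 (confirmation).** The two *blocks* of $W$ are

$$B_1=[W^-,W^-+K^{-2}),\qquad B_2=[W^+-K^{-2},W^+).$$

Let $\omega(B,j)$ minimize $\|\omega\|_2$ over vectors supported on $\{i:Q_i\in B\}$ with $\|X'\omega-e_j\|_\infty\le L^{1/8}\rho$. Call $W$ *regular* if, for both blocks and all $j\le p$, this vector exists and has norm at most $L^{1/8}/\sqrt n$. Regularity depends only on the design.

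For regular $W$, put $\omega_1=\omega(B_1,j_W)$, $\omega_2=\omega(B_2,j_W)$ and

$$D_{W,r}=(\omega_1-\omega_2)'(Y-X\hat\theta_r),\qquad r=1,2.$$

Call $W$ *confirmed* if it is regular and $\sqrt n\min_r|D_{W,r}|>L^{1/4}$.

**Step 3 (weighting).** Let $\chi$ be zero below $(1+1/K)\sqrt{2L}$, one above $(1+2/K)\sqrt{2L}$, and linear in between. Set

$$\pi_W=K^{-1}\chi(T_W)\,\mathbf 1\{W\text{ is confirmed}\}.\tag{4.3}$$

The large window receives the remaining weight, $\pi_{W_0}=1-\sum_{W\ne W_0}\pi_W$. If this number is negative, put all the weight on $W_0$ instead.

Our estimator and its standard error are

$$\hat a(g)=\sum_W\pi_W\hat a_W(g),\qquad \hat s(g)=\Big\|\sum_W\pi_W\psi_W(g)\Big\|_2 .\tag{4.4}$$

Only convex programs have to be solved. The next result says that the weights can be treated as if they had been chosen without looking at the errors, whatever the size of $\delta_0$.

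**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a $\mathcal D$-measurable probability vector $\pi^*$ on the valid windows, depending on the true model, with $\pi_W^*\le1/K$ for small $W$, such that uniformly over $\mathcal P_n$,*

$$P(\pi_W=0\text{ for every invalid }W)\to1,\qquad \sum_W|\pi_W-\pi_W^*|=o_p(1).$$

### 4.3 Inference

The following is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then*

$$\sup_{P\in\mathcal P_n}\ \sup_{g\in\mathbb R^{2p}\setminus\{0\}}\ \sup_{t\in\mathbb R}\left|P\left\{\frac{\hat a(g)-g'\alpha_0}{\hat s(g)}\le t\right\}-\Phi(t)\right|\to0 .\tag{4.5}$$

*Moreover, $P\{c\|g\|_2\le\sqrt n\,\hat s(g)\le C\|g\|_2\}\to1$ uniformly in $P$ and $g$. Hence the interval $\hat a(g)\pm z_{1-\gamma/2}\hat s(g)$ has coverage converging uniformly to $1-\gamma$ and length $O_p(\|g\|_2/\sqrt n)$.*

We next determine the length more precisely. For $a\le b$ in $\mathbb T$, let $u_1=\mathbf M([0,a))^{-1}g_1$, $u_2=\mathbf M([b,1])^{-1}g_2$ and

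$$V_g(a,b)=u_1'\mathbf \Omega([0,a))u_1+u_2'\mathbf \Omega([b,1])u_2 .$$

Then $V_g(\tau_0,\tau_0)$ is the sandwich variance for a known threshold. It equals the variance $g'\Theta(\tau_0)\Sigma_{xu}(\tau_0)\Theta(\tau_0)'g$ in Yan (2023). The variance after discarding $\mathbb T$ is $V_g(t_0,t_1)$.

Along a sequence of models, call a unit vector $g=g_n$ *standard* if the errors are homoskedastic, or if

$$\rho\,(\|u_1\|_1+\|u_2\|_1)\to0\quad\text{for }a=b=\tau_0.\tag{4.6}$$

Condition (4.6) holds when $g$ has $h$ nonzero entries, the relevant rows of the inverse matrices are $\bar s$-sparse, and $h\bar sL=o(n)$.

**Assumption 3.** *For a fixed $d$, the eigenvalues of $\mathbf M(I)$ are at least $|I|^d/C_0$ for every interval $I\subset[0,1]\cap[\tau_0-1/C_0,\tau_0+1/C_0]$.*

This holds with $d=1$ if $E[X_iX_i'\mid Q_i]$ is uniformly positive definite near $\tau_0$. It holds with $d=3$ if $X_i=(1,Q_i,Z_i')'$, where $Z_i$ is centered, well conditioned and independent of $Q_i$. Kinks are therefore allowed.

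**Theorem 3.** *Consider any sequence of models in $\mathcal P_n$ and unit vectors $g$.*

*(i) If the errors are homoskedastic, then $n\hat s(g)^2\le V_g(t_0,t_1)+o_p(1)$.*

*(ii) Let Assumption 3 hold. Suppose that for a fixed $\varepsilon>0$ and some $j=j_n$ with $e_{p+j}$ standard,*

$$\frac{\sqrt n\,|\delta_0^{(j)}|}{V_{e_{p+j}}(\tau_0,\tau_0)^{1/2}}\ \ge\ (1+\varepsilon)\sqrt{2\log p}.\tag{4.7}$$

*Alternatively, suppose only that $\|\delta_0\|_\infty\ge C_2\rho$ for a sufficiently large constant $C_2$. Then $\pi_{W_0}=o_p(1)$, and for standard $g$,*

$$n\hat s(g)^2\le V_g(\tau_0,\tau_0)+o_p(1).$$

*Equality holds if $g$ satisfies (4.6).*

Thus the variance obtained by Yan (2023) for well-identified effects remains attainable down to effects of order $\sqrt{\log p/n}$.

For simultaneous inference, draw one window $\hat W$ with probabilities $\pi$. Given a nonempty $H\subset\{1,\dots,2p\}$, let $\hat c$ be the conditional $(1-\gamma)$-quantile of

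$$\max_{j\in H}|\xi'\psi_{\hat W}(e_j)|/\hat s_{\hat W}(e_j),$$

where $\xi\sim N(0,I_n)$ is independent of the data and of $\hat W$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $s_0L^{3/2}=o(\sqrt n)$ and $L^{16}=o(n)$. Uniformly over $\mathcal P_n$ and $H$,*

$$P\left\{|\hat a_{\hat W}(e_j)-\alpha_0^{(j)}|\le\hat c\,\hat s_{\hat W}(e_j)\text{ for all }j\in H\right\}\to1-\gamma .$$

## 5 Lower Bounds

Let $\mathcal N_n$ be the class in which $X_i\sim N(0,I_p)$, $U_i\sim N(0,1)$ and the uniform variable $Q_i$ are independent, $\tau_0\in\mathbb T$, and Assumption 2 holds. For suitable $C_0$ and $\epsilon_n$, it is contained in $\mathcal P_n$ and satisfies Assumption 3. In this class,

$$V_g(a,b)=\|g_1\|_2^2/a+\|g_2\|_2^2/(1-b).$$

We first show that the plug-in estimator does not satisfy (4.5). That estimator minimizes least squares plus a column-normalized $\ell_1$ penalty over $(\alpha,\tau)$ and takes the largest minimizing $\tau$. It then corrects the bias by nodewise Lasso regressions in each estimated regime (Yan, 2023, equations (2.4), (5.4) and (5.16)).

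**Proposition 1.** *Let $p\ge n$, and consider the model in $\mathcal N_n$ with $\beta_0=0$, $\tau_0=t_0$ and $\delta_0=L^{1/4}n^{-1/2}e_1$. If the Lasso and nodewise penalties are sufficiently large constant multiples of $\rho$, the coverage of the plug-in interval for $\delta_0^{(1)}$ tends to zero. The same holds if a positive multiple of $|\tau-\tau_*|$, for a fixed $\tau_*\in(t_0,t_1)$, is added to the criterion as in Li and Yan (2024).*

This does not contradict those papers, whose identification conditions exclude such a sequence.

Now fix $\tau\in\mathbb T$ and a unit contrast $g$ whose two parts are fixed vectors padded with zeros. Let $k\ge1$ satisfy $k=p^{o(1)}$ and $2k+2\|g\|_0\le s_0$. For $\kappa>0$, let $\mathcal N_n(\kappa)\subset\mathcal N_n$ consist of the models in which $\tau_0=\tau$, $\beta_0=-\tau\delta_0$, and $\delta_0$ has exactly $k$ nonzero entries, each equal to

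$$\nu=\kappa\sqrt{\frac{2L}{n\tau(1-\tau)}} .$$

For these entries the left side of (4.7) is $\kappa\sqrt{2\log p}$. We measure the size of a nonnegative statistic $S$ by

$$\ell_\kappa(S)=\lim_{m\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal N_n(\kappa)}E\min(\sqrt nS,m).$$

The truncation ensures that a lower bound is not driven by rare large values.

**Theorem 5.** *(i) Let $\tilde a$ and $\tilde s>0$ be any statistics such that $(\tilde a-g'\alpha_0)/\tilde s$ converges in distribution to $N(0,1)$ uniformly over $\mathcal N_n$. Then*

$$\ell_\kappa(\tilde s)\ge\begin{cases}V_g(t_0,t_1)^{1/2},&\kappa<1,\\ V_g(\tau,\tau)^{1/2},&\kappa>1.\end{cases}$$

*The standard error $\hat s(g)$ attains equality in both cases.*

*(ii) Suppose that $g_1=0$ or $g_2=0$, and that $\kappa<1$. Any confidence interval whose asymptotic coverage is at least $1-\gamma$ uniformly over $\mathcal N_n$ has length $S$ satisfying*

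$$\ell_\kappa(S)\ge2\{z\Phi(z)+\Phi'(z)\}\,V_g(t_0,t_1)^{1/2},\qquad z=z_{1-\gamma}.$$

For example, take $\mathbb T=[0.15,0.85]$, $\tau=1/2$ and one entry of $\beta_0$. At $\kappa=1$ the optimal standard error falls from about $2.58/\sqrt n$ to about $1.41/\sqrt n$.

Part (ii) uses the argument of Pratt (1961) and does not require a normal $t$-ratio. It shows that below the boundary, no uniformly valid 95% interval for such a coefficient improves on the length of ours by more than about 15%.

## 6 Conclusion

Normal inference on the slopes of a high-dimensional threshold regression is possible without restricting the size of the threshold effect. Above the $\sqrt{2\log p}$ boundary this robustness has no first-order cost. Below it the cost is unavoidable in the worst case, and in the Gaussian model our estimator pays exactly the minimum.

We do not determine the optimal standard error at $\kappa=1$, although the intervals remain valid there. The tuning sequences are logarithmic, so convergence may be slow, and we have not studied finite-sample calibration.

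## 7 Appendix

We argue along an arbitrary sequence of models in $\mathcal P_n$ and unit vectors $g$. This gives the stated uniformity. All inequalities are for $n$ large. We repeatedly use

$$K=L^{o(1)}=n^{o(1)},\qquad s_0\rho=o(L^{-1/2}),\qquad c\|z\|_2\le\|z\|_\sigma\le C\|z\|_2 .$$

By Hölder's inequality,

$$\|\mathbf M(I)\|_{\rm op}\le C_0^{1/3}|I|^{2/3}.\tag{7.1}$$

Hence $\mathbf M(I)$ has eigenvalues at least $1/(2C_0)$ for every side $I$ of every window.

### 7.1 Proofs for Section 3

Let $\mathcal I$ consist of $[0,1]$, all sides and all blocks. Let $\mathcal V_0$ consist of the coordinate vectors of $\mathbb R^p$ and the normalizations of the nonzero $g_r$, with both signs. Form $\mathcal V$ by adding the normalization of $\mathbf M(I)^{-1}v$ for each $v\in\mathcal V_0$ and each $I\in\mathcal I$ with $\mathbf M(I)$ invertible. These sets are nonrandom, with $|\mathcal I|\le p$ and $|\mathcal V|\le p^2$.

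Let $\mathcal E\in\mathcal D$ be the event that $\max_{i,j}|X_i^{(j)}|\le n^{1/8}$ and

$$\Big|\frac1n\sum_i\varphi(u'X_i)\varphi(v'X_i)\mathbf 1\{Q_i\in I\}-u'\mathbf M(I)v\Big|\le C_1\rho\quad\text{for all }u,v\in\mathcal V,\ I\in\mathcal I.\tag{7.2}$$

On $\mathcal E$ we have $\varphi(X_i^{(j)})=X_i^{(j)}$ for all $i,j$.

**Lemma 2.** *For some $C_1$ depending only on $C_0$, $P(\mathcal E)\to1$.*

*Proof.* We have $|\varphi(x)\varphi(y)-xy|\le n^{-1/2}(|x|^5|y|+|x||y|^5)$. So the mean of each summand in (7.2) is within $2C_0n^{-1/2}$ of $u'\mathbf M(I)v$. The summands are bounded by $n^{1/4}$ and have second moments at most $C_0^{2/3}$. By Bernstein's inequality, their average is within $C(\rho+n^{-3/4}L)\le C\rho$ of its mean, except with probability $2p^{-6}$. Take a union bound over at most $p^5$ triples and use Assumption 1(iii). $\square$

**Lemma 3.** *Let $\mathcal Z$ be a $\mathcal D$-measurable list of at most $4Kp$ vectors with $\|z\|_\sigma\le1$ and $\|z\|_\infty\le Cn^{-3/8}$. Then, uniformly in the design,*

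$$P\Big(\max_{z\in\mathcal Z}|z'U|>\big(1+\tfrac1{2K}\big)\sqrt{2L}\ \Big|\ \mathcal D\Big)\to0,\tag{7.3}$$

$$E\Big[\max_{z,\tilde z\in\mathcal Z}\Big|\sum_iz_i\tilde z_i(U_i^2-\sigma_i^2)\Big|\ \Big|\ \mathcal D\Big]\le Cn^{-1/4}L^{3/2}=o(n^{-1/28}).\tag{7.4}$$

*Proof.* Condition on $\mathcal D$. Put $R=(nL)^{1/4}$ and $\bar U_i=U_i\mathbf 1\{|U_i|\le R\}$. Then $P(U\ne\bar U)\le C_0/L$ and $|Ez'\bar U|\le C_0R^{-3}\|z\|_1\le Cn^{-1/4}$.

Let $x=(1+\frac1{2K})\sqrt{2L}-Cn^{-1/4}$. The centered summands of $z'\bar U$ have total variance at most one and are bounded by $B=CRn^{-3/8}$. Since $L^7=o(n)$,

$$Bx=O(L^{3/4}n^{-1/8})=o(n^{-1/56})=o(1/K).$$

Bernstein's inequality therefore gives

$$P(|z'\bar U-Ez'\bar U|>x)\le2\exp\Big(-\frac{x^2}{2+2Bx/3}\Big)\le2\exp\Big(-L-\frac L{2K}\Big).$$

The union bound over $\mathcal Z$ is at most $8Ke^{-L/(2K)}\to0$. This proves (7.3).

For (7.4), note that $|z_i\tilde z_i|\le Cn^{-3/4}$. The centered contribution of $U_i^2-\bar U_i^2$ has expected maximum at most $Cn^{-3/4}\cdot nR^{-2}\le Cn^{-1/4}$. The centered terms $z_i\tilde z_i\bar U_i^2$ are bounded by $Cn^{-1/4}L^{1/2}$ and have total variance at most $Cn^{-3/4}$. Apply Bernstein's inequality with a union bound over $(4Kp)^2$ pairs and integrate the tail. Their expected maximum is then at most $C(n^{-3/8}L^{1/2}+n^{-1/4}L^{3/2})$. $\square$

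*Proof of Lemma 1.* Let $I=I_r(W_0)$, $\hat{\mathbf M}=n^{-1}\sum_{Q_i\in I}X_iX_i'$ and $\Delta=\hat\theta_r-\theta_r$. Let $S$ be the support of $\theta_r$, so $|S|\le s_0$.

On $\mathcal E$, apply (7.3) to the columns of $X$ restricted to $I$ and divided by $C\sqrt n$. For $A$ large, $\|n^{-1}\sum_{Q_i\in I}X_iU_i\|_\infty\le A\rho/4$ wpa1. Comparing the objective (2.1) at $\hat\theta_r$ and $\theta_r$ then gives

$$\Delta'\hat{\mathbf M}\Delta\le\tfrac32A\rho\|\Delta_S\|_1-\tfrac12A\rho\|\Delta_{S^c}\|_1 .$$

Thus $\|\Delta\|_1\le4\sqrt{s_0}\|\Delta\|_2$. By (7.2),

$$\Delta'\hat{\mathbf M}\Delta\ge\{(2C_0)^{-1}-16C_1s_0\rho\}\|\Delta\|_2^2\ge c\|\Delta\|_2^2 .$$

It follows that $\|\Delta\|_2\le C\sqrt{s_0}\rho$ and $\|\Delta\|_1\le Cs_0\rho$. Finally, (7.2) with $I=[0,1]$ gives $\|X\Delta\|_2^2\le Cn(\|\Delta\|_2^2+\rho\|\Delta\|_1^2)\le Cs_0L$. $\square$

### 7.2 Proofs for Sections 4.1 and 4.2

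Let $\mathcal G=\{g,e_1,\dots,e_{2p}\}\subset\mathbb R^{2p}$.

**Lemma 4.** *On $\mathcal E$ the following hold.*

*(i) For every side $I$ and $v\in\mathcal V_0$, (4.1) is feasible and $n\|w(I,v)\|_2^2\le v'\mathbf M(I)^{-1}v+C\rho$.*

*(ii) For $f\in\mathcal G$, every convex combination $w$ of the vectors $w_W(f)$ with $W$ valid satisfies $c\le\sqrt n\|w\|_\sigma\le C$ and $\|w\|_\infty\le Cn^{-7/8}$.*

*(iii) Under Assumption 3, every valid small window is regular.*

*Proof.* Take $v\in\mathcal V_0$ and $I\in\mathcal I$ with $\mathbf M(I)$ invertible. Put $u=\mathbf M(I)^{-1}v$ and

$$w_i^o=n^{-1}\|u\|_2\,\varphi(X_i'u/\|u\|_2)\mathbf 1\{Q_i\in I\}.$$

Clearly $\|w^o\|_\infty\le\|u\|_2n^{-7/8}$. By (7.2),

$$\|X'w^o-v\|_\infty\le C_1\|u\|_2\rho,\qquad \Big|\sum_iw_i^o\varphi(X_i'v)-1\Big|\le C_1\|u\|_2\rho,$$

$$n\|w^o\|_2^2\le v'u+C_1\|u\|_2^2\rho .$$

For a side, $\|u\|_2\le2C_0$, which proves (i) for $A$ large. For a block of a valid window, Assumption 3 gives $\|u\|_2\le C_0K^{2d}=L^{o(1)}$, which proves (iii).

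The upper bounds in (ii) follow from (i), (4.1) and convexity. For the lower bound, choose $r$ with $\|f_r\|_2\ge1/3$. This is possible because $1\le2\|f_1\|_2+\|f_2\|_2$. The second constraint in (4.1) is preserved by convex combinations, so

$$\tfrac16\le\sum_{i\text{ in regime }r}w_i\,\varphi(X_i'f_r/\|f_r\|_2)\le C\sqrt n\,\|w\|_2,$$

by Cauchy–Schwarz and (7.2). $\square$

For valid $W$, write $z_W(f)=w_W(f)/\|w_W(f)\|_\sigma$ and $Z_W(f)=z_W(f)'U$. Let $\hat U_i=Y_i-X_i'\hat\theta_r$, where $r$ is the true regime of observation $i$. Then $\psi_W(f)=w_W(f)\circ\hat U$ for valid $W$. By Lemma 1, wpa1, every $z$ with $\|z\|_\infty\le Cn^{-3/8}$ satisfies

$$\|z\circ(\hat U-U)\|_2\le Cn^{-3/8}\sqrt{s_0L}=o(n^{-1/8}).\tag{7.5}$$

**Lemma 5.** *Wpa1, simultaneously for all valid $W$ and all $f\in\mathcal G$,*

$$|\hat a_W(f)-f'\alpha_0-w_W(f)'U|\le Cs_0L/n,$$

$$\Big|\frac{\hat s_W(f)}{\|w_W(f)\|_\sigma}-1\Big|\le n^{-1/28},\qquad |Z_W(f)|\le\big(1+\tfrac1{2K}\big)\sqrt{2L}.$$

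*Proof.* The first difference equals $\sum_r\{f_r-X'w(I_r(W),f_r)\}'(\hat\theta_r-\theta_r)$. Bound it using (4.1) and Lemma 1.

By Lemma 4(ii), on $\mathcal E$ the at most $(K+1)(2p+1)$ vectors $z_W(f)$ satisfy the conditions of Lemma 3. The ratio in the second claim is $\|z_W(f)\circ\hat U\|_2$, so that claim follows from (7.4), Markov's inequality and (7.5). The third claim is (7.3). $\square$

*Proof of Theorem 1.* Call a small window *central* if $W^-+K^{-2}\le\tau_0\le W^+-K^{-2}$. The indices of the central windows are the integers in a closed interval of length $K-2$. So at least $K-2$ windows are central, and at most two valid small windows are not.

**Step 1: noise in the confirmation statistic.** Fix a small window $W$. Condition on $\mathcal D$ and on the errors of the observations in its two sides. This fixes $\hat\theta_1$, $\hat\theta_2$ and $j_W$, because $I_r(W_0)\subset I_r(W)$. The blocks are disjoint from the sides, so their errors remain independent and centered.

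If $W$ is regular, $(\omega_1-\omega_2)'U$ therefore has conditional mean zero and variance at most $CL^{1/4}/n$. By Chebyshev's inequality and a union bound,

$$\sqrt n\,|(\omega_1-\omega_2)'U|\le\tfrac12L^{1/4}\quad\text{for all regular }W,\tag{7.6}$$

except with probability $CK^2L^{-1/4}\to0$.

In Steps 2 and 3 we work on the intersection of $\mathcal E$, (7.6) and the events of Lemmas 1 and 5. Write $\eta_l=X'\omega_l-e_{j_W}$ for $l=1,2$, so that $\|\eta_l\|_\infty\le L^{1/8}\rho$.

**Step 2: invalid windows are not confirmed.** If $W$ is regular and invalid, both blocks lie in the same regime $r$. For this $r$,

$$D_{W,r}=(\eta_1-\eta_2)'(\theta_r-\hat\theta_r)+(\omega_1-\omega_2)'U .$$

The first term is $O(L^{1/8}s_0\rho^2)=o(L^{1/8}/\sqrt n)$. By (7.6), $W$ is not confirmed. This proves the first assertion of the theorem. It also shows that the weights (4.3) sum to at most one.

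**Step 3: a regular central window with $\chi(T_W)>0$ is confirmed.** Put

$$m_j=\delta_0^{(j)}/\|w_W(e_{p+j})\|_\sigma,\qquad Z_j=Z_W(e_{p+j}).$$

By Lemmas 4 and 5, uniformly in $j$ and in valid $W$,

$$\frac{\hat a_W(e_{p+j})}{\hat s_W(e_{p+j})}=\{1+O(n^{-1/28})\}\{m_j+Z_j+o(1)\}.\tag{7.7}$$

Let $j=j_W$. We have $T_W>(1+1/K)\sqrt{2L}$ and $|Z_j|\le(1+\frac1{2K})\sqrt{2L}$. So (7.7) gives $|m_j|\ge\sqrt{2L}/(3K)$, and hence

$$|\delta_0^{(j)}|\ge c\rho/K .\tag{7.8}$$

Since $j$ is a maximizer, (7.7) also gives $\max_l|m_l|\le C(|m_j|+\sqrt L)$. Consequently $\|\delta_0\|_\infty\le C(|\delta_0^{(j)}|+\rho)\le CK|\delta_0^{(j)}|$. For $l,r\in\{1,2\}$ it follows that

$$\|\theta_l-\hat\theta_r\|_1\le s_0\|\delta_0\|_\infty+Cs_0\rho\le CKs_0|\delta_0^{(j)}| .$$

As $W$ is central, block $B_l$ lies in regime $l$. Thus for both values of $r$,

$$D_{W,r}=\delta_0^{(j)}+\eta_1'(\theta_1-\hat\theta_r)-\eta_2'(\theta_2-\hat\theta_r)+(\omega_1-\omega_2)'U .$$

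The two middle terms are bounded by $CKL^{1/8}s_0\rho\,|\delta_0^{(j)}|=o(|\delta_0^{(j)}|)$. By (7.6) and (7.8),

$$\sqrt n\,|D_{W,r}|\ge c\sqrt L/K-\tfrac12L^{1/4}>L^{1/4}.$$

Therefore, wpa1, $\pi_W=K^{-1}\chi(T_W)\mathbf 1\{W\text{ is regular}\}$ for every central $W$.

**Step 4: concentration.** For central $W$, put $T_W^o=\max_j|m_j+Z_j|$ and $\mu_W=E[T_W^o\mid\mathcal D]$. Define

$$\pi_W^*=K^{-1}\chi(\mu_W)\quad\text{if $W$ is central and regular}.\tag{7.9}$$

Give the other small windows weight zero, and give $W_0$ the remaining weight.

By (7.7), $|T_W-T_W^o|\le Cn^{-1/28}T_W^o+1$ wpa1. If $T_W^o\ge3\sqrt{2L}$, then $\chi(T_W)=\chi(T_W^o)=1$. Otherwise we use that $\chi$ has Lipschitz constant $K/\sqrt{2L}$. In both cases,

$$|\chi(T_W)-\chi(T_W^o)|\le CK(n^{-1/28}+L^{-1/2})\to0 .$$

The Efron–Stein inequality states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le E\sum_i(F-F^{[i]})_+^2$. Here $F^{[i]}$ uses an independent copy of the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Apply it to $T_W^o$ given $\mathcal D$.

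Write $z_j=z_W(e_{p+j})$ and let $J$ attain the maximum in $T_W^o$. Replacing $U_i$ by a copy $\tilde U_i$ lowers $T_W^o$ by at most $|z_{J,i}||U_i-\tilde U_i|$. The index $J$ does not depend on the copies. Hence, on $\mathcal E$, (7.4) gives

$$\operatorname{Var}(T_W^o\mid\mathcal D)\le E\Big[\max_j\sum_iz_{j,i}^2(U_i^2+\sigma_i^2)\ \Big|\ \mathcal D\Big]\le3 .$$

Combining the steps, wpa1,

$$\sum_{W\ne W_0}|\pi_W-\pi_W^*|\le\frac2K+o(1)+\frac1{\sqrt{2L}}\sum_{W\text{ central}}|T_W^o-\mu_W| .$$

On $\mathcal E$, the last term has conditional mean $O(K/\sqrt L)\to0$. The difference $|\pi_{W_0}-\pi_{W_0}^*|$ is at most the left side. $\square$

### 7.3 Proofs for Section 4.3

*Proof of Theorem 2.* Write $w_W=w_W(g)$, $\hat w=\sum_W\pi_Ww_W$ and $w^*=\sum_W\pi_W^*w_W$. By Theorem 1 and Lemma 5, wpa1 only valid windows have positive weight, and

$$\hat a(g)-g'\alpha_0=\hat w'U+o(n^{-1/2}),\qquad \hat s(g)=\|\hat w\circ\hat U\|_2 .$$

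On this event $\hat w-w^*=\sum(\pi_W-\pi_W^*)(w_W-w_{W_0})$, where the sum runs over the valid small windows. For these windows $|\pi_W-\pi_W^*|\le1/K$. So Cauchy–Schwarz gives

$$\{(\hat w-w^*)'U\}^2\le\Big(\sum|\pi_W-\pi_W^*|\Big)\cdot\frac1K\sum\{(w_W-w_{W_0})'U\}^2 .$$

The first factor is $o_p(1)$ by Theorem 1. The second has conditional mean $O(1/n)$ on $\mathcal E$, since the sum has at most $K$ terms. Therefore

$$\hat a(g)-g'\alpha_0=w^{*\prime}U+o_p(n^{-1/2}).\tag{7.10}$$

The vector $z^*=w^*/\|w^*\|_\sigma$ is $\mathcal D$-measurable. On $\mathcal E$, Lemma 4 gives $c\le\sqrt n\|w^*\|_\sigma\le C$ and $\|z^*\|_\infty\le Cn^{-3/8}$. By the Berry–Esseen theorem,

$$\sup_t|P(z^{*\prime}U\le t\mid\mathcal D)-\Phi(t)|\le C\sum_i|z_i^*|^3\le Cn^{-3/8}.$$

Next, (7.4) and (7.5) give $\|z^*\circ\hat U\|_2=1+o_p(1)$. Also, wpa1,

$$\|(\hat w-w^*)\circ\hat U\|_2\le\sum_W|\pi_W-\pi_W^*|\cdot\max_{W\text{ valid}}\hat s_W(g)=o_p(n^{-1/2}).$$

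Hence

$$\hat s(g)/\|w^*\|_\sigma=1+o_p(1).\tag{7.11}$$

Slutsky's theorem and the continuity of $\Phi$ now give (4.5). The bounds on $\hat s(g)$ follow from (7.11). $\square$

*Proof of Theorem 3.* (i) Enlarging a side enlarges the feasible set of (4.1). So on $\mathcal E$, $\|w^*\|_2\le\|w_{W_0}(g)\|_2$. By Lemma 4(i) and (7.1),

$$n\|w_{W_0}(g)\|_2^2\le g_1'\mathbf M([0,t_0))^{-1}g_1+g_2'\mathbf M([t_1,1])^{-1}g_2+o(1).$$

Multiply by the common error variance and use (7.11).

(ii) Let $J_1=[0,\tau_0)$, $J_2=[\tau_0,1]$, $u_r=\mathbf M(J_r)^{-1}g_r$ and $q=g_1'u_1+g_2'u_2$. Let $w$ be any convex combination of the $w_W(g)$ over valid small windows. For such a window, $I_r(W)\subset J_r$ and the two lengths differ by at most $1/K$. By Lemma 4(i), (7.1) and convexity, $n\|w\|_2^2\le q+o(1)$ on $\mathcal E$.

We claim that for standard $g$, uniformly in $w$,

$$n\|w\|_\sigma^2\le V_g(\tau_0,\tau_0)+o_p(1),\quad\text{with equality under (4.6)}.\tag{7.12}$$

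Under homoskedasticity, $V_g(\tau_0,\tau_0)=\sigma^2q$ and the inequality is immediate. Under (4.6), put $w_i^\dagger=X_i'u_r/n$ for $Q_i\in J_r$. Chebyshev's inequality gives

$$n\|w^\dagger\|_2^2=q+o_p(1),\qquad n\|w^\dagger\|_\sigma^2=V_g(\tau_0,\tau_0)+o_p(1).$$

The first constraint in (4.1) gives

$$n\,w'w^\dagger=\sum_ru_r'\sum_{Q_i\in J_r}w_iX_i=q+O\{\rho(\|u_1\|_1+\|u_2\|_1)\}=q+o(1).$$

Thus $n\|w-w^\dagger\|_2^2=o_p(1)$ uniformly in $w$, which proves (7.12).

By Jensen's inequality, every central $W$ satisfies

$$\mu_W\ge\max_j|\delta_0^{(j)}|/\|w_W(e_{p+j})\|_\sigma .$$

Under (4.7), apply (7.12) to $e_{p+j}$. This shows that wpa1, $\mu_W\ge(1+\varepsilon/2)\sqrt{2L}$ for all central $W$. If instead $\|\delta_0\|_\infty\ge C_2\rho$, Lemma 4(ii) gives $\mu_W\ge2\sqrt{2L}$ for $C_2$ large. In either case $\chi(\mu_W)=1$.

All central windows are regular by Lemma 4(iii), so $\pi_{W_0}^*\le2/K$ wpa1. Theorem 1 then gives $\pi_{W_0}=o_p(1)$. Moreover, $w^*$ is within $O(K^{-1}n^{-1/2})$ in Euclidean norm of a vector covered by (7.12). The result follows from (7.11). $\square$

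*Proof of Theorem 4.* We use three published facts about vectors in $\mathbb R^N$, $N\ge3$.

(a) Let $x_1,\dots,x_n$ be independent and centered, and let $B\ge1$. Suppose that $n^{-1}\sum_iEx_{ij}^2=1$, $n^{-1}\sum_iE|x_{ij}|^{2+l}\le B^l$ for $l=1,2$, and $E\max_jx_{ij}^4\le2B^4$. Then the probabilities of any rectangle under $n^{-1/2}\sum_ix_i$ and under the centered Gaussian law with the same covariance differ by at most

$$C\{(B^2\log^7(Nn)/n)^{1/6}+(B^2\log^3(Nn)/\sqrt n)^{1/3}\}$$

(Chernozhukov et al., 2017, Proposition 2.1).

(b) Take two centered Gaussian vectors with unit variances whose covariances differ entrywise by at most $\Delta$. The distribution functions of their maxima differ by at most $C\Delta^{1/3}\{1\vee\log(N/\Delta)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).

(c) The maximum of such a vector falls in a given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log N}$ (ibid., Theorem 3).

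Facts (b) and (c) also apply to maxima of absolute values, by adjoining the negated vector.

Let $\mathcal C_W$ be the event that the intervals built from window $W$ cover. By Theorem 1, the coverage probability is

$$E\sum_W\pi_W\mathbf 1_{\mathcal C_W}=E\sum_W\pi_W^*P(\mathcal C_W\mid\mathcal D)+o(1).$$

It therefore suffices to show that $P(\mathcal C_W\mid\mathcal D)=1-\gamma+o_p(1)$ uniformly over valid $W$.

Let $\Gamma_W$ be the conditional covariance matrix of $(Z_W(e_j))_{j\in H}$. Let $F_W$ be the distribution function of the largest absolute entry of a $N(0,\Gamma_W)$ vector. On $\mathcal E$, apply (a) with $x_{ij}=\sqrt n\,z_{W,i}(e_j)U_i$, $N=2p$ and $B=Cn^{1/8}$. It shows that the conditional distribution function of $\max_{j\in H}|Z_W(e_j)|$ is $F_W+o(1)$, uniformly.

By (7.4) and (7.5), the inner products of the vectors $z_W(e_j)\circ\hat U$ differ from the entries of $\Gamma_W$ by

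$$O_p(n^{-1/8}+n^{-1/4}L^{3/2})=o_p(L^{-2}),$$

uniformly over the entries and over valid $W$. The same then holds for the bootstrap correlation matrix. By (b), there are $\zeta_n\to0$ such that wpa1, for all valid $W$, the critical value lies between the $\mathcal D$-measurable quantiles $F_W^{-1}(1-\gamma\pm\zeta_n)$.

Finally, Lemma 5 and the last display show that the $t$-ratios differ from $Z_W(e_j)$ by $O_p(s_0L/\sqrt n)+o_p(L^{-3/2})=o_p(L^{-1/2})$, uniformly. By (c), this changes the coverage by a negligible amount. The exceptional events are common to all valid $W$ and have conditional probability $o_p(1)$, which completes the proof. $\square$

### 7.4 Proofs for Section 5

*Proof of Proposition 1.* Given the $Q_i$, there are at most $n+1$ sample splits. Apply Bernstein's inequality for sub-exponential variables and a union bound, using $p\ge n$ and $\|\delta_0\|_2=o(\rho)$. Wpa1, uniformly in $\tau\in\mathbb T$:

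- all columns of the threshold design and of the two regime designs have empirical norms between positive constants;
- their empirical inner products with $Y$ are at most $C\rho$ in absolute value;
- the same bound holds between distinct columns of one regime design.

For large penalty constants, the Karush–Kuhn–Tucker conditions force the Lasso and all nodewise coefficients to vanish for every $\tau$. The unanchored profile criterion is then constant. So the selected threshold is $t=t_1$ without the anchor and $t=\tau_*$ with it.

The desparsified estimator of $\delta_0^{(1)}$ reduces to the difference between the univariate least squares slopes of $Y_i$ on $X_i^{(1)}$ over $\{Q_i<t\}$ and over $\{Q_i\ge t\}$. It equals $(t_0/t)\delta_0^{(1)}+O_p(n^{-1/2})$, and its standard error is $O_p(n^{-1/2})$. Since $\sqrt n(1-t_0/t)\delta_0^{(1)}\to\infty$, the coverage tends to zero. $\square$

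Let $P_0$ be the law of the sample in $\mathcal N_n$ when $\alpha_0=0$.

**Lemma 6.** *If $\kappa<1$, some mixture of the laws in $\mathcal N_n(\kappa)$ has total variation distance $o(1)$ from $P_0$.*

*Proof.* Take $k$ disjoint groups of $N=\lfloor p/k\rfloor=p^{1-o(1)}$ coordinates. Place one nonzero entry of $\delta_0$ uniformly and independently in each group.

First consider a single group. Put $f_{ij}=\nu X_i^{(j)}(\mathbf 1\{Q_i<\tau\}-\tau)$. The likelihood ratio of the mixture with respect to $P_0$ is $N^{-1}\sum_j\Lambda_j$, where

$$\Lambda_j=\exp\Big\{\sum_i(f_{ij}Y_i-f_{ij}^2/2)\Big\}.$$

Under $P_0$, the $\Lambda_j$ are i.i.d. given $(Y,Q)$. Let $\bar\Lambda$ be their conditional mean.

Fix $t\in(0,1]$ with $(1+t)\kappa^2<1$. Integrate first over $Y$ and then over $X$, and use $E(\mathbf 1\{Q_i<\tau\}-\tau)^2=\tau(1-\tau)$. Since $n\nu^4=O(L^2/n)\to0$,

$$E_0\Lambda_1^{1+t}=\big(Ee^{t(1+t)f_{11}^2/2}\big)^n=\exp\{t(1+t)\kappa^2L+O(n\nu^4)\},$$

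$$E_0\bar\Lambda^2=E_0\Lambda_1\Lambda_2=\big(Ee^{f_{11}f_{12}}\big)^n=1+O(n\nu^4).$$

As $E_0\bar\Lambda=1$, the second identity gives $E_0|\bar\Lambda-1|\le CL/\sqrt n$.

For independent centered variables, $E|\sum_jx_j|^{1+t}\le2\sum_jE|x_j|^{1+t}$ (von Bahr and Esseen, 1965). Applying this given $(Y,Q)$,

$$E_0\Big|N^{-1}\sum_j\Lambda_j-\bar\Lambda\Big|^{1+t}\le CN^{-t}p^{t(1+t)\kappa^2}.$$

So the total variation distance for one group is at most $p^{-c'}+CL/\sqrt n$, for some $c'>0$ depending on $\kappa$.

Now activate the groups one at a time. Given the locations already chosen, subtracting their contribution from $Y$ is a bijection of the data. Each new group therefore adds at most the single-group distance. The total is at most $kp^{-c'}+CkL/\sqrt n$. This tends to zero because $k=p^{o(1)}$ and $k\le s_0$. $\square$

*Proof of Theorem 5.* If $\kappa<1$, take $P_0$ as the base model and set $(a,b)=(t_0,t_1)$. By Lemma 6, it suffices to bound the truncated expectations under $P_0$. If $\kappa>1$, take any member of $\mathcal N_n(\kappa)$ as the base model and set $(a,b)=(\tau,\tau)$.

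Let $J_1=[0,a)$, $J_2=[b,1]$ and $V_r=\|g_r\|_2^2/|J_r|$. Then $V=V_1+V_2$ equals $V_g(a,b)$.

Define perturbation $(r,t)$ by adding $tg_r/(\sqrt n|J_r|)$ to $\theta_r$, with threshold $a$ if $r=1$ and threshold $b$ if $r=2$. This model belongs to $\mathcal N_n$, and its target $g'\alpha_0$ is shifted by $tV_r/\sqrt n$. Under the base model, its log likelihood ratio is $t\Delta_{n,r}-t^2V_r/2+o_p(1)$, where

$$\Delta_{n,r}=\frac1{\sqrt n|J_r|}\sum_iU_iX_i'g_r\mathbf 1\{Q_i\in J_r\}.$$

The pair $(\Delta_{n,1},\Delta_{n,2})$ converges to independent normal variables $\Delta_r\sim N(0,V_r)$.

(i) Let $Z_n$ be the $t$-ratio centered at the base value of the target, and let $R_n=1/(\sqrt n\tilde s)$. Every subsequence has a further subsequence along which, under the base model,

$$(Z_n,R_n,\Delta_{n,1},\Delta_{n,2})\Rightarrow(Z,R,\Delta_1,\Delta_2),\qquad Z\sim N(0,1),\quad R\in[0,\infty].$$

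Fix $r$ with $V_r>0$, and let $t>0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under perturbation $(r,t)$ is this law reweighted by $G_t=\exp(t\Delta_r-t^2V_r/2)$.

Under that perturbation, the correctly centered $t$-ratio is $Z_n-tV_rR_n$. Uniform normality implies that $R<\infty$ almost surely and that $Z-tV_rR$ is standard normal under the reweighted law. By Cauchy–Schwarz, $Z$ is integrable under that law, so $R$ is too. Taking means,

$$V_rE[RG_t]=E[Z(G_t-1)/t].$$

As $t\downarrow0$, $(G_t-1)/t\to\Delta_r$ in mean square. Fatou's lemma gives $V_rE[R]\le E[Z\Delta_r]$, and this is trivially true if $V_r=0$. Summing over $r$,

$$V\,E[R]\le E[Z(\Delta_1+\Delta_2)]\le\sqrt V .$$

By Jensen's inequality,

$$E\min(1/R,m)\ge\{E\max(R,1/m)\}^{-1}\ge(V^{-1/2}+1/m)^{-1}.$$

This holds for every subsequential limit, and $\min(1/R,m)$ is bounded and continuous in $R$. Letting $m\to\infty$ proves the lower bound. Theorems 2 and 3 show that $\hat s(g)$ attains it.

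(ii) Here $V=V_r$ for a single $r$. For $x\in\mathbb R$, the target under perturbation $(r,x/V)$ is $x/\sqrt n$. Consider the test that rejects this model when the interval excludes $x/\sqrt n$. Its asymptotic size is at most $\gamma$. The Neyman–Pearson lemma and the likelihood expansion give

$$\liminf_nP_0(\text{the interval contains }x/\sqrt n)\ge\Phi(z-|x|/\sqrt V).$$

Integrating over $|x|\le m/2$ and using Fatou's lemma,

$$\liminf_nE_0\min(\sqrt nS,m)\ge\int_{-m/2}^{m/2}\Phi(z-|x|/\sqrt V)\,dx .$$

As $m\to\infty$, the integral converges to $2\sqrt V\{z\Phi(z)+\Phi'(z)\}$. $\square$
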